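\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\smin}{\operatorname{smin}}
\newcommand{\gap}{\operatorname{gap}}

\title{Randomness Cannot Replace Function Values:\\ Star-convex Optimization with a Minimizer in the $\ell_1$-Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic accelerated methods for star-convex functions use function values to choose their momentum. In Euclidean geometry, a random momentum attains the optimal rate from gradients alone. We prove that this fails in non-Euclidean geometry. Consider star-convex functions in polynomially large dimension whose gradient is $(\kappa-1)$-H\"older in the Euclidean norm, $1<\kappa\le2$, and whose star center lies in the unit $\ell_p$-ball. For $1\le p\le\kappa$, the optimal error of randomized methods that see $T$ gradients and no values is $T^{-\kappa}$, up to logarithmic factors. If values are available, or if the function is convex, error $\tO(T^{-(\kappa-1+\kappa/p)})$ is attainable. The gap is polynomial whenever $p<\kappa$. For smooth functions and the $\ell_1$-ball, the two rates are $T^{-2}$ and $T^{-3}$.
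\end{abstract}

\section{Introduction}

Star-convexity \cite{NP06} asks for the convexity inequality only along lines through one minimizer. It is known to be enough for acceleration. Hinder, Sidford and Sohoni \cite{HSS20} nearly match the convex rate in Euclidean space, and Lezane, Langer and Koolen \cite{LLK24} do so for weakly smooth functions and $p$-norms. The latter conclude that acceleration depends on the geometry of the problem more than on the convexity of the objective.

Both algorithms compare function values in a binary search, which convex acceleration never needs. Lezane, Langer and Koolen ask whether star-convex functions can be accelerated from gradients alone. In the smooth Euclidean case, Wang and Wibisono \cite{WW23} show that a random point on the search segment can replace the search. This suggests that, for randomized methods, neither function values nor convexity affect the optimal rate.

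We show that both do. Suppose that smoothness is measured in the Euclidean norm and that the minimizer lies in an $\ell_1$-ball, as in sparse estimation. For convex functions the optimal rate in this geometry was recently shown to be $T^{-3}$, up to logarithms \cite{Log26,MBGM26}. We prove that binary search extends this rate to star-convex functions. Our main result is that no method using only gradients, randomized or not, improves on $T^{-2}$ by more than logarithmic factors.

The gap requires the ball that contains the minimizer to be smaller than the ball of the smoothness norm. Our lower bound does not rule out gradient-only versions of the same-norm rates in \cite{LLK24}, which are never faster than $T^{-\kappa}$.

\textbf{Notation.} We write $B_p$ for the unit ball of $\|\cdot\|_p$ in $\R^d$, $e_i$ for the coordinate vectors, and $x_-$ for the coordinatewise negative part of $x$. For a minimizer $x_\star$ we put $\gap(x)=F(x)-F(x_\star)$. The symbol $\cO$ hides absolute constants. The symbols $\tO$, $\widetilde\Omega$ and $\widetilde\Theta$ also hide constants depending on $(\kappa,\tau,q)$ and polylogarithmic factors in the dimension, the number of queries and the relative accuracy.

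\subsection{Literature review}

The relaxation of star-convexity by a parameter $\tau$ is due to \cite{HMR18}. Accelerated methods for this class use a line search \cite{NGGD21}, a binary search \cite{HSS20,LLK24,MR25}, or the continuized random momentum of \cite{Even21,WW23}. The lower bound of \cite{HSS20} allows function values, so it does not distinguish between the two oracles.

Convex minimization over an $\ell_p$-ball under $\ell_q$-smoothness was posed as an open problem in \cite{Guz15}, following the lower bounds of \cite{GN15}. It was recently solved in the nonsmooth case \cite{BGMM26,MG26} and in the smooth case \cite{MBGM26,Log26}. Our upper bounds use the main idea of \cite{MG26,Log26}, which goes back to convex body chasing \cite{BKLLS20}: keep all cuts, and follow a center of the remaining set that moves little. For smooth star-convex functions and the $\ell_1$-ball, these works leave the randomized gradient-only rate between $T^{-3}$ \cite{Log26} and $T^{-2}$ \cite{WW23}.

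Function values are known to help randomized methods find stationary points of general nonconvex functions in one dimension \cite{CBS23}; see also \cite{ZS26}. We borrow from \cite{CBS23} the idea of a narrow feature at a random location, which values can locate and derivatives cannot. That construction is not star-convex, and a star-convex function cannot rise anywhere on the way to its center. We also use chains of hidden coordinates and a cutoff for distant queries, as in \cite{CDHS20}.

\subsection{Our contributions}

Throughout, let $\rho:=\kappa-1+\kappa/p$. Note that $\rho>\kappa$ exactly when $p<\kappa$.

\textbf{A lower bound for all gradient-only methods.} We prove the lower bound $\widetilde\Omega(T^{-\kappa})$ for star-convex functions centered in the $\ell_1$-ball (Theorem~\ref{thm:lower}). It holds for randomized methods with unrestricted queries, for smoothness in any fixed $\ell_q$-norm with $q<\infty$, and in dimension polynomial in $T$.

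\textbf{A matching algorithm.} For Euclidean smoothness and $1\le p\le2$, a randomized gradient-only method attains $\tO(T^{-\min\{\kappa,\rho\}})$ (Theorem~\ref{thm:upper}). It is nearly optimal for $p\le\kappa$, and it attains the convex exponent $\rho$ for $p\ge\kappa$.

\textbf{Two separations.} Function values alone, or convexity alone, suffice for the exponent $\rho$. So for $p<\kappa$, values give a polynomial speedup on star-convex functions, and without values star-convex functions are polynomially harder than convex ones. To our knowledge, neither separation was known for randomized methods with exact gradients. Table~\ref{tab} collects the rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|l|}
\hline
Class & Access & Error & $p=1,\ \kappa=2$ & Reference\\
\hline\hline
convex & gradients & $\tO(T^{-\rho})$ & $T^{-3}$ & Thm.~\ref{thm:upper}(iii), after \cite{Log26,MBGM26}\\
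star-convex & values, gradients & $\tO(T^{-\rho})$ & $T^{-3}$ & Thm.~\ref{thm:upper}(ii)\\
\hline
star-convex & gradients, randomized & $\tO(T^{-\kappa})$ & $T^{-2}$ & Thm.~\ref{thm:upper}(i); \cite{WW23} if $\kappa=2$\\
star-convex & gradients, randomized & $\widetilde\Omega(T^{-\kappa})$ & $T^{-2}$ & \textbf{Thm.~\ref{thm:lower}}\\
\hline
\end{tabular}
\caption{Error after $T$ queries for $1\le p\le\kappa$ and $L=R=1$, with Euclidean weak smoothness and polynomially large dimension.}\label{tab}
\end{table}

Section~\ref{sec:setting} fixes the model and Section~\ref{sec:main} states the theorems. Section~\ref{sec:hard} constructs the hard function. Section~\ref{sec:summary} derives the complexity bounds, and Section~\ref{sec:concl} lists open questions. The proofs are in the appendices.

\section{Problem setting and preliminaries}\label{sec:setting}

We minimize a continuously differentiable function $F$ over $\R^d$ and count only oracle calls. A \emph{gradient-only method} chooses query points anywhere in $\R^d$, receives the exact gradient at each, and returns a point $\hat x$. The queries and the output are measurable functions of the earlier answers and of a random seed. A \emph{first-order method} also receives the value of $F$ at each query. Methods know all parameters of the function class.

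\subsection{Definitions}

We use the function classes of \cite{LLK24}.

\begin{definition}[$\tau$-star-convexity]
Let $\tau\ge1$. The function $F$ is \emph{$\tau$-star-convex with center $x_\star$} if $x_\star$ minimizes $F$ and
\[\tau\langle\nabla F(x),x-x_\star\rangle\ge F(x)-F(x_\star)\qquad\text{for all }x\in\R^d.\]
\end{definition}

\begin{definition}[Weak smoothness]
Let $1<\kappa\le2$. The function $F$ is \emph{$(L,\kappa)$-weakly smooth} in $\|\cdot\|$ if
\[|F(x')-F(x)-\langle\nabla F(x),x'-x\rangle|\le\tfrac L\kappa\|x'-x\|^\kappa\qquad\text{for all }x,x'\in\R^d.\]
\end{definition}

The case $\tau=1$ is ordinary star-convexity and gives the smallest class. Weak smoothness in $\|\cdot\|_q$ implies weak smoothness in $\|\cdot\|_{q'}$ for every $q'\le q$, with the same constants.

\section{Main results}\label{sec:main}

\begin{assumption}\label{ass}
For given $p\in[1,2]$, $q\in[2,\infty)$, $\kappa\in(1,2]$, $\tau\ge1$ and $L,R>0$:
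\begin{itemize}
\item $F$ is $\tau$-star-convex with a center satisfying $\|x_\star\|_p\le R$;
\item $F$ is $(L,\kappa)$-weakly smooth in $\|\cdot\|_q$.
\end{itemize}
\end{assumption}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For every $q\in[2,\infty)$ there are $c_q,C_q>0$ with the following property. Let $\kappa\in(1,2]$, $L,R>0$, $T\ge2$ and $d\ge C_qT^{q+3}$. For every randomized gradient-only method making at most $T$ queries, there is a function $F$ satisfying Assumption~\ref{ass} with $p=\tau=1$ such that, with probability at least $4/5$,
\[F(\hat x)-F(x_\star)\ \ge\ c_q\,\frac{LR^\kappa}{(T\log^{10}T)^\kappa}.\]
\end{theorem}

By inclusion of the classes, the bound holds for all $p,\tau\ge1$. It also holds for minimization constrained to $RB_1$, because the center is feasible. We have not optimized the logarithmic factor or the dimension.

\subsection{Convergence result}

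The upper bounds need centers that move little along nested sets. The next lemma is a multiscale variant of the movement bounds in \cite{BKLLS20,MG26,Log26}.

\begin{lemma}\label{lem:center}
Let $p\in[1,2]$. To each nonempty compact convex $C\subseteq B_p$ one can assign a point $z(C)\in C$ so that every nested sequence $C_0\supseteq\dots\supseteq C_n$ of such sets satisfies
\[\sum_{t=1}^n\|z(C_t)-z(C_{t-1})\|_2^p\le P_n,\qquad P_n=\cO(\log^4(2dn)).\]
\end{lemma}

Rescale so that $L=R=1$. Put $\kappa_*=\kappa/(\kappa-1)$ and $\theta=1/(\kappa_*\tau)$. Algorithm~\ref{alg} is one phase of our method, and successive phases halve the target error. Its three versions differ mainly in how they choose the query point.

\begin{algorithm}[ht]
\caption{One phase, with Random, Search or Convex momentum}\label{alg}
\begin{algorithmic}[1]
\Require Starting point $x_0^{ag}$, parameters $\epsilon,\alpha>0$, horizon $n$; set $C_0=B_p$
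\For{$t=1,\dots,n$}
\State Set $z_t=z(C_{t-1})$ and choose $x_t$ on the segment $[z_t,x^{ag}_{t-1}]$:
\Statex \qquad\quad \emph{Random:} $x_t=z_t+e^{-\alpha E_t}(x^{ag}_{t-1}-z_t)$ with a fresh $E_t\sim\mathrm{Exp}(1)$
\Statex \qquad\quad \emph{Search:} bisect for $F(x_t)\le F(x^{ag}_{t-1})$ and $\langle\nabla F(x_t),x_t-z_t\rangle\le\frac{\epsilon}{2\tau}$
\Statex \qquad\quad \emph{Convex:} $x_t=(x^{ag}_{t-1}+\alpha z_t)/(1+\alpha)$
\State $g_t=\nabla F(x_t)$ and $x_t^{ag}=x_t-\theta\|g_t\|_2^{\kappa_*-2}g_t$
\State $u_t=\alpha\langle g_t,z_t-x_t\rangle-\frac{\theta}{\kappa_*}\|g_t\|_2^{\kappa_*}$
\State \emph{Convex} only: if $u_t>0$, reset $x^{ag}_t=x^{ag}_{t-1}$
\State $C_t=\{v\in C_{t-1}:\langle g_t,v-x_t\rangle\le-\epsilon/\tau\}$; leave the loop if $C_t=\emptyset$
\EndFor
\State \textbf{Return} the last $x_t^{ag}$ (\emph{Convex:} the weighted average in Appendix~\ref{app:det})
\end{algorithmic}
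\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, let $Q=LR^\kappa/\epsilon\ge2$. A point with $\gap(\hat x)\le\epsilon$ is found
\begin{itemize}
\item[(i)] with probability at least $3/4$, by a randomized gradient-only method with $\tO(Q^{1/\min\{\kappa,\rho\}})$ queries;
\item[(ii)] by a deterministic first-order method with $\tO(Q^{1/\rho})$ queries;
\item[(iii)] if $F$ is convex, by a deterministic gradient-only method with $\tO(Q^{1/\rho})$ queries.
\end{itemize}
\end{theorem}

Part (iii) adapts the convex methods of \cite{Log26,MBGM26}. We include its short proof to confirm that it needs no function values.

\subsection{Proof sketch of Theorem~\ref{thm:lower}}

The hard function depends on $N\approx T$ hidden coordinates, and a gradient normally reveals just one more of them. Moving a revealed coordinate towards its optimal value lowers the function. We repay this decrease with a \emph{wall}, a thin layer across which the function rises by a constant. The gradient has the same form on both sides, so it says nothing about the wall's random location.

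Star-convexity forbids a rise along any ray towards the center. We therefore tilt each wall, using a second coordinate that is still hidden, so that these rays run parallel to it. A query that lands inside the wall reveals that second coordinate.

Normalize the accuracy and the smoothness constant to one, and ignore logarithms. A wall then has thickness about one. If its coordinates have optimal values of size at least $h$, a query hits it with probability about $1/h$. We can therefore let this wall reveal a coordinate $h$ places further along the chain.

Both requirements are met by giving coordinate $t$ the size $h(t)$, the largest power of two dividing $t$, and tilting its wall with coordinate $t+h(t)$. The sizes sum to $\cO(N\log N)$. Rescaling to the unit $\ell_1$-ball gives error about $N^{-\kappa}$.

It remains to keep the function bounded, so that only a few walls may be present at any point. Multiplying a wall by a varying cutoff puts the wall's value into the gradient, after which bisection finds it. We use such cutoffs only where the wall has nothing left to reveal. To switch a wall on, we shift its position instead.

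\section{A star-convex function with hidden walls}\label{sec:hard}

\subsection{The search tree}

Let $N=2^m$ with $m\ge2$, and let $h(t)$ be the largest power of two dividing $t$. Arrange $1,\dots,N-1$ in the complete binary search tree, in which the root is $N/2$ and the children of an even node $t$ are $t\pm h(t)/2$.

Let $\cL(t)$ be the set of ancestors of $t$ smaller than $t$. Let $\cR(t)$ consist of $N$ and the ancestors larger than $t$. Then $|\cL(t)|<m$, $|\cR(t)|\le m$, and
\begin{equation}\label{eq:tree}
t^+:=\min\cR(t)=t+h(t),\qquad h(a)>h(t)\ \text{ for }a\in\cL(t)\cup\cR(t),\qquad\sum_{t<N}h(t)=\frac{mN}2.
\end{equation}

Given $y\in\R^N$, the \emph{search with threshold $b$} starts at the root. At node $t$ it goes right if $y_t\ge b$ and left otherwise. After $m$ nodes it leaves the tree between $k-1$ and $k$, for some \emph{exit} $k\in\{1,\dots,N\}$.

Let $A(k)$ be the set of nodes where the path to exit $k$ turns right. Let $B(k)$ consist of $N$ and the nodes where it turns left. Then $k\in B(k)$, and $k-1\in A(k)$ if $k>1$. For $t\in B(k)$ with $t<N$,
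\begin{equation}\label{eq:path}
\cL(t)\subseteq A(k),\qquad\cR(t)=\{a\in B(k):a>t\}.
\end{equation}

\subsection{The chain}

Set $W=100m^2$, $c=W+3$ and $\Lambda=10mW$. Let $S(v)=3v^2-2v^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right, so that $0\le S'\le2$. The convex ramp $r(v)=\int_0^vS$ satisfies $v-1\le r(v)\le\max\{v,0\}$. Define
\[\varphi(v)=r(v-2)-r(v-2-2W),\qquad\beta(v)=r(v+3)-r(v-3),\qquad\omega(v)=1-S\Big(\frac{v-3}W\Big).\]
These functions have the following properties.
\begin{itemize}
\item $0\le\varphi(v)\le\min\{2W,\max\{v-2,0\}\}$ and $0\le\varphi'\le1$. Moreover $\varphi'=1$ on $[3,2W+2]$, and $\varphi'=0$ outside $(2,2W+3)$.
\item $0\le\beta\le6$ and $\beta'\ge0$. Moreover $\beta'=1$ on $[-2,3]$, and $\beta'=0$ on $[4,\infty)$.
\item $\omega=1$ on $(-\infty,3]$, $\omega=0$ on $[c,\infty)$, and $-2/W\le\omega'\le0$.
\end{itemize}

For $v\in\R^k$ let $\smin(v)=\E\min_i(v_i+\zeta_i)$, where the $\zeta_i$ are independent and uniform on $[0,1]$. Then $\min v\le\smin(v)\le\min v+1$. The $i$th partial derivative is the probability that index $i$ attains the minimum. Hence the partial derivatives sum to one, and the $i$th vanishes if $v_i\ge\smin(v)+1$. Comparing the laws of $v+\zeta$ in total variation shows that $\nabla\smin$ is $2k$-Lipschitz from $\ell_\infty$ to $\ell_1$.

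Fix wall positions $\xi_1,\dots,\xi_{N-1}\in[5,6]$ and widths $w_t=1/(10\,m\,h(t))$. For $t<N$ define the following functions of $y\in\R^N$:
\begin{align*}
Z_t&=\smin\big(y_t,\ (y_a-c)_{a\in\cL(t)}\big)&&\text{(progress at node $t$)},\\
V_t&=\varphi\big(Z_t-r(y_{t^+}-3)\big)&&\text{(visible descent)},\\
J_t&=2W\,S\big((Z_t-y_{t^+}-\xi_t)/w_t\big)&&\text{(wall)},\\
\Gamma_t&=S(y_{t^+}+3)\prod_{a\in\cR(t)}\omega(y_a)&&\text{(cutoff)}.
\end{align*}
Put $U_t=\Gamma_t(J_t-V_t)$. For $1\le k\le N$, the term that reveals coordinate $k$ is
\[I_k=-\beta(y_k)\prod_{a\in A(k)}S(y_a-c-1)\prod_{a\in B(k)}\omega(y_a).\]
The chain is
\[\Psi(y)=W-\varphi(y_N)+\sum_{t<N}U_t(y)+\sum_{k\le N}I_k(y).\]

A dot denotes the derivative in the direction $(1,\dots,1)$. After the change of variables below, this is the direction towards the center.

\begin{lemma}[Slope]\label{lem:slope}
For all wall positions and all $y\in\R^N$:
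\begin{itemize}
\item[(a)] $\Psi\le\Lambda/2$ and $\dot\Psi\le\Lambda/2$;
\item[(b)] $\Psi\ge2$ if $y_N<1$, and $\Psi<0$ if $y_N\ge2W+2$;
\item[(c)] $\dot\Psi\le-1/2$ if $\Psi\ge0$ and $\min_ay_a\ge-2$;
\item[(d)] $\partial_a\Psi=0$ if $y_a>5W$.
\end{itemize}
\end{lemma}

Given $0\le j<N$, call wall $t$ \emph{exposed} if $t\le j<t^+$. Call it \emph{hit} at $y$ if it is exposed and $0<Z_t-y_{t^+}-\xi_t<w_t$.

\begin{lemma}[What a gradient reveals]\label{lem:local}
For each $0\le j<N$ there is a function $\Psi_j$, depending only on $y_1,\dots,y_{j+1}$ and on the $\xi_t$ with $t^+\le j$, such that
\[\nabla\Psi(y)=\nabla\Psi_j(y)+\sum_{t\text{ hit}}\nabla J_t(y)\qquad\text{whenever }|y_k|<1\text{ for all }k>j.\]
\end{lemma}

\subsection{The objective}

Let $s_t=\Lambda^3h(t)$ and $R_0=\sum_{t\le N}s_t=\cO(m^{10}N)$. Let $Y(u)=-\log(1-u)$ for $u\le\frac12$, extended by its tangent line for $u>\frac12$. For $v\in\R^N$ define
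\[y_t(v)=\Lambda\,Y(v_t/s_t),\qquad\Phi(v)=r\big(\Psi(y(v))\big).\]

\begin{lemma}[Regularity]\label{lem:reg}
There is an absolute constant $K\ge1$ such that $\|\nabla\Phi\|_1\le K$ and $\nabla\Phi$ is $K$-Lipschitz from $\ell_\infty$ to $\ell_1$.
\end{lemma}

Finally, choose distinct \emph{labels} $i_1,\dots,i_N\in\{1,\dots,d\}$. For $x\in\R^d$ put $\tilde x=\big(1-S(\|x\|_q/R_0-3)\big)x$ and
\[G(x)=\Phi(\tilde x_{i_1},\dots,\tilde x_{i_N})+r\big(\|x_-\|_q-\Lambda^2\big)+50K\,r\big(\|x\|_q-2R_0\big).\]

\begin{lemma}[Membership]\label{lem:member}
Let $x_\star=\sum_ts_te_{i_t}$, so that $\|x_\star\|_1=R_0$. Then $G\ge0=G(x_\star)$, and $G$ is $1$-star-convex with center $x_\star$. There is $K_q=\cO(q)$ such that $G$ is $(K_q,\kappa)$-weakly smooth in $\|\cdot\|_q$ for every $\kappa\in(1,2]$.
\end{lemma}

\section{Summary}\label{sec:summary}

Solving the bound of Theorem~\ref{thm:lower} for $T$ and comparing with Theorem~\ref{thm:upper} gives the following.

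\begin{corollary}\label{cor}
In Assumption~\ref{ass}, fix $\kappa,\tau,q$ and $1\le p\le\kappa$. Let $Q=LR^\kappa/\epsilon\ge2$, and let $d\ge C_qQ^{q+3}$ be polynomial in $Q$. Consider the number of queries needed to reach error $\epsilon$ with probability $3/4$.
\begin{itemize}
\item[(i)] For randomized gradient-only methods it is $\widetilde\Theta(Q^{1/\kappa})$.
\item[(ii)] If function values are available, or if $F$ is known to be convex, it is $\tO(Q^{1/\rho})$. This is polynomially smaller when $p<\kappa$.
\end{itemize}
For $p=1$ and $\kappa=2$, the two counts are $\widetilde\Theta(Q^{1/2})$ and $\tO(Q^{1/3})$.
\end{corollary}

In particular, take smooth star-convex functions in high dimension. Knowing that the center lies in $RB_1$, instead of $RB_2$, improves the gradient-only complexity by at most logarithmic factors. The Euclidean method of \cite{WW23} remains nearly optimal.

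\section{Conclusion and future research}\label{sec:concl}

For $p<\kappa$, the function values used by binary search carry information that no gradient-only method can recover at comparable cost. For $\kappa\le p\le2$, random momentum attains the convex exponent without them. In these geometries, the threshold $p=\kappa$ decides whether convexity matters to a randomized gradient-only method.

Three questions remain. First, we do not know the optimal trade-off between the number of gradients and the number of values. Second, our lower bound covers smoothness in $\ell_q$ for $q<2$, but we have no matching gradient-only upper bound there in general. Third, the dimension in Theorem~\ref{thm:lower} is a large polynomial, and the gap may already be present when $d$ is nearly linear in $T$.

\appendix

\section{Proofs for the hard function}

\subsection{Two preliminary facts}

\emph{Few terms are active.} Call a term \emph{active} at $y$ if $y$ lies in its closed support. An inactive term vanishes near $y$. We first note that
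\begin{equation}\label{eq:off}
U_t=0\qquad\text{whenever }Z_t\le2.
\end{equation}
Indeed, $V_t=0$ there. If $\Gamma_t\ne0$, then $y_{t^+}>-3$, so $Z_t-y_{t^+}<5\le\xi_t$ and $J_t=0$.

If $U_t$ is active, then $Z_t\ge2$, which gives $y_a\ge c+1$ for $a\in\cL(t)$. The cutoff gives $y_a\le c$ for $a\in\cR(t)$. So $t$ lies on the search path with threshold $c+1$. Likewise, if $I_k$ is active, then $k$ is the exit of that path. Hence at most $m$ of the $U_t$, and at most one $I_k$, are active at any point.

\emph{Walls repay the descent.} We claim that
\begin{equation}\label{eq:net}
-9\le J_t-V_t\le2W.
\end{equation}
The upper bound is immediate. If $Z_t-y_{t^+}\ge7$, then $J_t=2W\ge V_t$. Otherwise, $r(y_{t^+}-3)\ge y_{t^+}-4$ gives $V_t\le\max\{Z_t-y_{t^+}+2,0\}\le9$.

\subsection{Proof of Lemma~\ref{lem:slope}}

Since $\dot Z_t=1$, we have
\[\dot J_t=0,\qquad\dot V_t=\varphi'\big(Z_t-r(y_{t^+}-3)\big)\big(1-S(y_{t^+}-3)\big)\ge0.\]
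Also $-2m/W\le\dot\Gamma_t\le2$, and $\dot\Gamma_t\le0$ when $y_{t^+}\ge-2$. Together with \eqref{eq:net}, this gives
\begin{equation}\label{eq:dotU}
\dot U_t\le4W\quad\text{always},\qquad\dot U_t\le\frac{18m}W-\Gamma_t\dot V_t\quad\text{if }y_{t^+}\ge-2.
\end{equation}
In $I_k$, only the factors $\omega$ can contribute a positive derivative. Therefore
\begin{equation}\label{eq:dotI}
\dot I_k\le\frac{12(m+1)}W-\beta'(y_k)\prod_{a\in A(k)}S(y_a-c-1)\prod_{a\in B(k)}\omega(y_a).
\end{equation}

(a) Counting active terms gives $\Psi\le W+2mW$ and $\dot\Psi\le4mW+1$. Both are at most $5mW=\Lambda/2$.

(b) If $y_N<1$, then $\Psi\ge W-9m-6\ge2$. If $y_N\ge2W+2$, then $\omega(y_N)=0$, so all $U_t$ and $I_k$ vanish. In that case $\Psi\le W-(2W-1)<0$.

(c) Summed over the active terms, the positive constants in the second bound of \eqref{eq:dotU} and in \eqref{eq:dotI} total at most $(18m^2+12m+12)/W\le\frac12$. All remaining contributions to $\dot\Psi$ are nonpositive. It suffices to find one that equals $-1$.

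Let $k$ be the exit of the search with threshold $c+3$. Thus $y_a\ge c+3$ on $A(k)$, and $y_a<c+3$ on $B(k)\setminus\{N\}$. If $y_a\le3$ for every $a\in B(k)$, then $y_k\in[-2,3]$ and the subtracted term in \eqref{eq:dotI} equals $1$.

Otherwise, let $t$ be the largest element of $B(k)$ with $y_t>3$. If $t=N$, then (b) gives $y_N<2W+2$, so $\varphi'(y_N)=1$. Suppose $t<N$. By \eqref{eq:path}, $y_a\in[-2,3]$ for all $a\in\cR(t)$. Hence $\Gamma_t=1$ and $r(y_{t^+}-3)=S(y_{t^+}-3)=0$. By \eqref{eq:path} again, $y_a-c\ge3$ for $a\in\cL(t)$, so
\[3\le Z_t\le y_t+1<c+4\le2W+2.\]
Thus $\Gamma_t\dot V_t=1$.

(d) Let $y_a>5W$. The terms $\varphi(y_N)$ and $I_k$ are locally constant in $y_a$. If $a\in\cR(t)$, then $U_t$ is inactive. The remaining case is an active $U_t$ with $a\in\{t\}\cup\cL(t)$, where $y_a$ enters only through $Z_t$. Since $y_{t^+}\le W+3$, the derivative of $J_t-V_t$ with respect to $Z_t$ vanishes unless $Z_t\le3W+3$. In that case the entry of $\smin$ indexed by $a$ is at least $y_a-c>Z_t+1$, so $\partial_aZ_t=0$. \qed

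\subsection{Proof of Lemma~\ref{lem:local}}

Consider the terms of $\Psi$ on the open set where $|y_k|<1$ for all $k>j$.
\begin{itemize}
\item We have $\varphi(y_N)=0$, and $\omega(y_a)=1$ for all $a>j$.
\item If $t>j$, then $Z_t<2$, so $U_t=0$ by \eqref{eq:off}.
\item If $k>j+1$, then $I_k=0$, because $k-1\in A(k)$.
\item If $t\le j<t^+$, then $\Gamma_t=1$ and $r(y_{t^+}-3)=0$. So $U_t=J_t-\varphi(Z_t)$, and $\nabla J_t=0$ unless wall $t$ is hit.
\end{itemize}
We may therefore take
\[\Psi_j=\sum_{t^+\le j}U_t-\sum_{t\le j<t^+}\varphi(Z_t)+\sum_{k\le j+1}I_k,\]
with every factor $\omega(y_a)$, $a>j$, replaced by $1$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

Say that a function of $v$ has \emph{scale} $\sigma$ if its gradient has $\ell_1$-norm at most $\sigma$ and is $\sigma^2$-Lipschitz from $\ell_\infty$ to $\ell_1$. The chain and product rules give the following.
\begin{itemize}
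\item Scales add under sums, and multiplication by $\lambda\ge1$ multiplies the scale by at most $\lambda$.
\item Composition with $S,r,\varphi,\beta$ or $\omega$ multiplies the scale by $\cO(1)$.
\item A product of $k$ functions of scale $\sigma$ with values in $[0,1]$ has scale $\cO(k\sigma)$.
\end{itemize}

Since $|Y'|\le2$ and $Y'$ is $4$-Lipschitz, $y_t$ has scale $2/(\Lambda^2h(t))$. By \eqref{eq:tree}, both $Z_t$ and $Z_t-y_{t^+}$ have scale $\cO(m/(\Lambda^2h(t)))$. Dividing by $w_t$ cancels $h(t)$, so the argument of the wall has scale $\cO(m^2/\Lambda^2)$.

Each nonconstant summand of $\Psi$ is thus a combination, with coefficients of size at most $2W$, of at most two products. Each product has $\cO(m)$ factors with values in $[0,1]$ and scale $\cO(m^2/\Lambda^2)$. Near any point, at most $m+2$ summands are nonconstant. Hence $\Psi\circ y$ has scale $\cO(Wm^4/\Lambda^2)=\cO(1)$, locally and therefore globally. The same follows for $\Phi$. \qed

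\subsection{Proof of Lemma~\ref{lem:member}}

All three summands of $G$ are nonnegative. The last two vanish at $x_\star$. So does the first, by Lemma~\ref{lem:slope}(b), since $\Lambda Y(1)>5W$.

\emph{Smoothness.} For $q\ge2$, the function $\frac12\|x\|_q^2$ is convex and $(q-1)$-smooth in $\|\cdot\|_q$ \cite{BCL94}. The same holds for $\frac12\|x_-\|_q^2=\min_{u\ge0}\frac12\|x-u\|_q^2$. Hence $\|x\|_q$ and $\|x_-\|_q$ have gradients of dual norm at most $1$, which are locally $\cO(q/b)$-Lipschitz wherever the function is at least $b>0$.

It follows that the last two summands of $G$ have gradients that are bounded by $\cO(1)$ and $\cO(q)$-Lipschitz. The Jacobian of $x\mapsto\tilde x$ has norm at most $1+4R_0\cdot2/R_0=9$ and is $\cO(q/R_0)$-Lipschitz. With Lemma~\ref{lem:reg}, we obtain in the dual norm
\[\|\nabla G(x)-\nabla G(x')\|_*\le K_q\min\{1,\|x-x'\|_q\}\le K_q\|x-x'\|_q^{\kappa-1}.\]
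Integrating along segments gives weak smoothness.

\emph{Star-convexity.} Call $\langle\nabla f(x),x-x_\star\rangle-f(x)$ the \emph{surplus} of a summand $f$. We show that the three surpluses have a nonnegative sum.

The last two summands are convex and vanish at $x_\star$, so their surpluses are nonnegative. Convexity also gives
\[\langle\nabla\|x_-\|_q,x-x_\star\rangle\ge\|x_-\|_q,\qquad\langle\nabla\|x\|_q,x-x_\star\rangle\ge\|x\|_q-R_0.\]
So the second surplus is at least $\Lambda^2$ when $\|x_-\|_q\ge\Lambda^2+1$. The third is at least $50KR_0$ when $\|x\|_q\ge3R_0$.

Suppose $\|x\|_q\ge3R_0$. The first summand is at most $\Lambda\le R_0$. Its gradient has dual norm at most $9K$ and vanishes when $\|x\|_q\ge4R_0$. Its surplus is therefore at least $-45KR_0-R_0$, and the third surplus covers this.

Suppose $\|x\|_q<3R_0$, so that $\tilde x=x$ nearby. Put $v_t=x_{i_t}$. If $v_t/s_t>\frac12$, then $y_t>\Lambda\log2>5W$, and $\partial_t\Psi=0$ by Lemma~\ref{lem:slope}(d). Otherwise $(v_t-s_t)\,\partial y_t/\partial v_t=-\Lambda$. The first surplus therefore equals
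\[-\Lambda\,r'(\Psi)\,\dot\Psi-r(\Psi).\]
There are three cases.
\begin{itemize}
\item If $\Psi<0$, it is zero.
\item If $\Psi\ge0$ and $\min_ty_t\ge-2$, then Lemma~\ref{lem:slope}(a,c) bounds it below by $r'(\Psi)\Psi-r(\Psi)$. This is nonnegative because $r$ is convex and $r(0)=0$.
\item If some $y_t<-2$, it is at least $-\Lambda^2$ by Lemma~\ref{lem:slope}(a). Here $\log(1-v_t/s_t)>2/\Lambda$, so $v_t<-2s_t/\Lambda\le-2\Lambda^2$. The second surplus is then at least $\Lambda^2$. \qed
\end{itemize}

\section{Proof of Theorem~\ref{thm:lower}}

Let $N$ be the smallest power of two with $N\ge2T$. Choose $C_q$ so that $d\ge C_qT^{q+3}$ implies $d-N\ge10N^2(4R_0)^q$. Draw the distinct labels uniformly. Independently, draw the $\xi_t$ independently and uniformly from $[5,6]$.

Fix the seed of the method and run it on $G$. We may assume that it makes exactly $T$ queries, and we regard its output as query $T+1$. Each query $x$ determines the vector $y=y(\tilde x_{i_1},\dots,\tilde x_{i_N})$.

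\subsection{A progress counter}

Set $j_0=0$. Call round $n$ \emph{lucky} if its query has $|y_k|\ge1$ for some $k>j_{n-1}$. If round $n$ is not lucky, define hits with respect to $j=j_{n-1}$ and put
\[j_n=\max\big(\{j_{n-1}+1\}\cup\{t^+:\text{wall $t$ is hit in round $n$}\}\big).\]
We stop this bookkeeping at the first lucky round, or once $j_n\ge N$.

The answer $\nabla G(x)$ is determined by $x$ and the vector $\sum_t\partial_t\Phi\,e_{i_t}$. In a round that is not lucky, $|y_N|<1$, so $r'(\Psi)=1$ by Lemma~\ref{lem:slope}(b). The wall $J_t$ involves only $\xi_t$ and coordinates with index at most $t^+$. Lemma~\ref{lem:local} therefore gives:
\begin{itemize}
\item[$(*)$] If round $n$ is not lucky, its answer is determined by the query, $j_{n-1}$, the set of walls hit, the labels $i_1,\dots,i_{j_n}$, and those $\xi_t$ for which $t^+\le j_{n-1}$ or wall $t$ is hit.
\end{itemize}

\subsection{Lucky rounds are rare}

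Fix $k$ and condition on everything except $i_k$, which is then uniform on $d-N+1$ values. Say that a value \emph{survives $n$ rounds} if none of the first $n$ rounds is lucky and $j_n<k$.

All values that survive $n$ rounds produce the same first $n$ answers and counters. To see this by induction, note that they share the $n$th query and $j_{n-1}$. Every wall hit in round $n$ has $t^+<k$, and whether such a wall is hit does not depend on $i_k$. So the hits and $j_n$ agree, and by $(*)$ the answers agree. In particular, these values share query $n+1$; call it $x$.

If $|y_k|\ge1$ at this query, then $|\tilde x_{i_k}|\ge s_k/(2\Lambda)\ge1$. Since $\|\tilde x\|_q\le4R_0$, at most $(4R_0)^q$ labels have this property. If round $n+1$ is the first lucky round and index $k$ causes it, then $i_k$ has survived $n$ rounds. Summing over $k\le N$ and over the $T+1\le N$ rounds gives
\[\Pr[\text{some round is lucky}]\le\frac{N^2(4R_0)^q}{d-N+1}\le\frac1{10}.\]

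\subsection{Walls are rarely hit}

Fix $t<N$ and condition on everything except $\xi_t$. Now say that a value survives $n$ rounds if none of them is lucky and $j_n<t^+$. Wall $t$ is not hit in these rounds, and whether another wall is hit at a given query does not depend on $\xi_t$. By $(*)$ and the same induction, all surviving values share the counters $j_1,\dots,j_n$ and query $n+1$.

Wall $t$ can be hit in round $n+1$ only if $\xi_t$ survives $n$ rounds and the common counter satisfies $t\le j_n<t+h(t)$. The counter increases strictly, so there are at most $h(t)$ such $n$. For each of them, a hit requires $\xi_t$ to lie in one fixed interval of length $w_t$. Thus
\[\Pr[\text{wall $t$ is ever hit}]\le h(t)\,w_t=\frac1{10m}.\]

Let $H$ be the sum of $h(t)$ over all walls that are hit. By \eqref{eq:tree}, $\E H\le N/20$, so $\Pr[H\ge N/2]\le1/10$. Each wall is hit at most once, and a hit on wall $t$ advances the counter by at most $h(t)$. Hence $j_n\le n+H$.

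\subsection{Conclusion and rescaling}

With probability at least $4/5$, no round is lucky and $H<N/2$. Then $j_T<N$, so the output has $|y_N|<1$. Lemma~\ref{lem:slope}(b) gives $G(\hat x)\ge r(2)\ge1$.

This holds for every seed. By Fubini's theorem, some fixed labels and wall positions give $G(\hat x)\ge1$ with probability at least $4/5$ over the seed. Finally, by Lemma~\ref{lem:member},
\[F(x)=\frac L{K_q}\Big(\frac R{R_0}\Big)^\kappa G\Big(\frac{R_0}Rx\Big)\]
satisfies Assumption~\ref{ass} with $p=\tau=1$, and gradient queries to $F$ and $G$ simulate each other. Since $R_0=\cO(T\log^{10}T)$, the theorem follows. \qed

\section{Proof of Lemma~\ref{lem:center}}

Let $J=\lceil\log_2d\rceil$. For $0\le j\le J$ put $\lambda_j=2^{(j+1)(p-1)}$ and $\mu_j=2^{-j(2-p)}$. Every $v\in B_p$ can be written as $v=\sum_ja_j$ with
\begin{equation}\label{eq:split}
\|a_j\|_1\le\lambda_j,\qquad\|a_j\|_2^2\le\mu_j.
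\end{equation}
To do so, let $a_j$ keep the coordinates of size in $(2^{-j-1},2^{-j}]$ for $j<J$. Let $a_J$ keep the rest, which have size at most $2^{-J}\le1/d$.

Let $\gamma_0,\dots,\gamma_J$ be independent standard Gaussian vectors in $\R^d$. Define
\[f_C(\gamma)=\max\Big\{\sum_j\Big(\frac{\langle\gamma_j,a_j\rangle}{\lambda_j}-\frac{\|a_j\|_2^2}{\mu_j}\Big)\ :\ \sum_ja_j\in C\text{ and \eqref{eq:split} holds}\Big\}.\]
The maximizer $a^C(\gamma)$ is unique. Set $z(C)=\E\sum_ja^C_j\in C$.

Along the nested sequence, write $a^t=a^{C_t}$ and $\delta_t=f_{C_{t-1}}-f_{C_t}\ge0$. Then
\[\sum_t\delta_t\le X:=\sum_j(2\|\gamma_j\|_\infty+1),\qquad(\E X^2)^{1/2}=\cO(\log^{3/2}(2d)).\]
Put $b_{j,t}=\E(a^{t-1}_j-a^t_j)$. Strong concavity gives $\delta_t\ge\|a^{t-1}_j-a^t_j\|_2^2/\mu_j$. By Jensen's inequality,
\[\sum_t\|b_{j,t}\|_2^2\le\mu_j\,\E X.\]

Since $\nabla_{\gamma_j}f_C=a^C_j/\lambda_j$, Gaussian integration by parts gives $b_{j,t}=\lambda_j\E[\gamma_j\delta_t]$. Let $v_t$ be a unit vector in the direction of $b_{j,t}$. By the Cauchy--Schwarz inequality,
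\[\sum_t\|b_{j,t}\|_2\le\lambda_j\,\E\Big[X\max_t|\langle v_t,\gamma_j\rangle|\Big]=\lambda_j\,\cO(\log^2(2dn)).\]
H\"older's inequality and $\lambda_j^{2-p}\mu_j^{p-1}\le2$ now yield
\[\sum_t\|b_{j,t}\|_2^p\le\Big(\sum_t\|b_{j,t}\|_2\Big)^{2-p}\Big(\sum_t\|b_{j,t}\|_2^2\Big)^{p-1}=\cO(\log^2(2dn)).\]
Summing over the $J+1$ scales costs a factor of at most $(J+1)^p=\cO(\log^2(2d))$. \qed

\section{Convergence proof of Theorem~\ref{thm:upper}}

We take $L=R=1$ and write $\|\cdot\|=\|\cdot\|_2$. Since $q\ge2$, the function $F$ is weakly smooth in this norm. The first phase starts at $0$, where $\gap(0)\le1$. Each later phase starts at the previous output. We run $k_0=\lceil\log_2Q\rceil$ phases, and in this appendix $\epsilon$ denotes the parameter of the current phase.

\subsection{One iteration}

Weak smoothness gives $\gap(x_t)\ge\|g_t\|^{\kappa_*}/\kappa_*$. As $\theta\le1$, it also shows that the gradient step in line 3 satisfies
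\begin{equation}\label{eq:descent}
F(x^{ag}_t)\le F(x_t)-\frac\theta{\kappa_*}\|g_t\|^{\kappa_*}.
\end{equation}
Star-convexity gives $\langle g_t,x_t-x_\star\rangle\ge\theta\|g_t\|^{\kappa_*}$, so this step does not increase the distance to $x_\star$. All other new points are convex combinations of earlier points and points of $B_p$. Hence every point stays within distance $2$ of $x_\star$, and any two are within distance $4$.

Put $\Delta_t=\|z(C_t)-z(C_{t-1})\|$ if $C_t\ne\emptyset$, and $\Delta_t=4$ otherwise. In the first case $z(C_t)$ satisfies the new cut, so
\[\langle g_t,z_t-x_t\rangle\le\Delta_t\|g_t\|-\epsilon/\tau.\]
In the second case $\langle g_t,z_t-x_t\rangle\le\Delta_t\|g_t\|$. With $M=\theta^{1-\kappa}$, Young's inequality gives
\begin{equation}\label{eq:u}
u_t\le M(\alpha\Delta_t)^\kappa-\frac{\alpha\epsilon}\tau\,\mathbf 1[C_t\ne\emptyset].
\end{equation}
Finally, $x_\star$ satisfies the cut of round $t$ whenever $\gap(x_t)\ge\epsilon$. So
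\begin{equation}\label{eq:empty}
C_t=\emptyset\quad\Longrightarrow\quad\gap(x_s)<\epsilon\text{ for some }s\le t.
\end{equation}

\subsection{The deterministic versions: parts (ii) and (iii)}\label{app:det}

\emph{Search.} We use the following form of the binary search of \cite{HSS20,LLK24}. Let $f(\lambda)=F(z_t+\lambda(x^{ag}_{t-1}-z_t))$. If $f(0)\le f(1)$, take $x_t=z_t$. Otherwise bisect $[0,1]$, keeping endpoints $a<b$ with $f(a)>f(1)\ge f(b)$. Weak smoothness and $f(a)>f(b)$ imply $f'(b)\le16(b-a)^{\kappa-1}$. After $\tO(1)$ evaluations, $\lambda=b$ meets both requirements of the algorithm. By \eqref{eq:descent},
\begin{equation}\label{eq:mono}
F(x^{ag}_t)-F(x^{ag}_{t-1})\le\min\Big\{0,\ u_t+\frac{\alpha\epsilon}{2\tau}\Big\}.
\end{equation}

\emph{Convex.} Here we take $\tau=1$. Convexity gives $F(x_t)\le F(x^{ag}_{t-1})+\alpha\langle g_t,z_t-x_t\rangle$. With \eqref{eq:descent} and the reset rule, the change in $F(x_t^{ag})$ is at most $\min\{0,u_t\}$. So \eqref{eq:mono} holds again.

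In phase $k$ let $\epsilon=2^{-k}$, and assume inductively that $\gap(x_0^{ag})\le2\epsilon$. Set $\alpha=20\tau/n$, and choose $n=\tO(\epsilon^{-1/\rho})$ so that
\[M\alpha^{\kappa-1}(2P_n/n)^{\kappa/p}\le\frac\epsilon{4\tau}.\]
Suppose $C_n\ne\emptyset$. By Lemma~\ref{lem:center}, at least $n/2$ rounds have $\Delta_t^p\le2P_n/n$. By \eqref{eq:u} and \eqref{eq:mono}, each of them lowers $F$ by at least $\alpha\epsilon/(4\tau)$, and no round raises it. The total decrease is at least $2.5\epsilon$, which is impossible. So $C_t=\emptyset$ for some $t\le n$.

In the Search version, \eqref{eq:empty}, \eqref{eq:descent} and monotonicity give $\gap(x_t^{ag})\le\epsilon$.

In the Convex version we use an accuracy certificate \cite{NOR10}. Since $C_t=\emptyset$, the minimax theorem gives convex weights $\pi_1,\dots,\pi_t$ with
\[\sum_s\pi_s\langle g_s,x_s-v\rangle\le\epsilon\qquad\text{for all }v\in B_p.\]
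Finding these weights takes no queries. The phase returns $\sum_s\pi_sx_s$, which has gap at most $\epsilon$ by convexity. Summing the horizons over the phases proves (ii) and (iii).

\subsection{The randomized version: part (i)}

For a function $f$ on $[0,\infty)$ with bounded continuous derivative and $E\sim\mathrm{Exp}(1)$, integration by parts gives $\E f(E)-f(0)=\E f'(E)$. This is the identity behind \cite{Even21,WW23}. Apply it to $f(s)=F(z_t+e^{-\alpha s}(x^{ag}_{t-1}-z_t))$ and use \eqref{eq:descent}. With $\mathcal F_t$ the history after round $t$, we obtain
\begin{equation}\label{eq:super}
\E\big[F(x^{ag}_t)-F(x^{ag}_{t-1})-u_t\mid\mathcal F_{t-1}\big]\le0.
\end{equation}

Let $b=12k_0$. In phase $k$ put $\epsilon=2^{-k}/b$ and $\alpha=3\tau b^2/n$, and suppose that $\gap(x_0^{ag})\le2b\epsilon$. Let $\nu\le n$ be the last round. By Lemma~\ref{lem:center}, on every run,
\[\sum_{t\le\nu}M(\alpha\Delta_t)^\kappa\le M\alpha^\kappa\Big(4^\kappa+P_n^{\kappa/p}\max\{1,n^{1-\kappa/p}\}\Big).\]
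We choose $n=\tO(\epsilon^{-1/\min\{\kappa,\rho\}})$ so that the right side is at most $\epsilon$.

Sum \eqref{eq:super} up to $\nu$, and use \eqref{eq:u} and $\gap\ge0$. This gives
\[\frac{n\alpha\epsilon}\tau\Pr[C_\nu\ne\emptyset]\le2b\epsilon+\epsilon,\qquad\text{so}\qquad\Pr[C_\nu\ne\emptyset]\le\frac1b.\]

Let $\sigma$ be the first round with $\gap(x_\sigma)<\epsilon$. By \eqref{eq:empty}, it exists whenever $C_\nu=\emptyset$. On the event that it exists, $\gap(x^{ag}_\sigma)<\epsilon$. Summing \eqref{eq:super} from $\sigma+1$ to $\nu$ and using \eqref{eq:u} then gives
\[\E[\gap(x^{ag}_\nu)\mid\mathcal F_\sigma]\le2\epsilon.\]
By Markov's inequality, $\gap(x^{ag}_\nu)\le b\epsilon=2^{-k}$ except with total probability $1/b+2/b$. A union bound over the phases gives failure probability at most $3k_0/b=1/4$. This proves (i). \qed

\end{document}
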